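# How Many Subjects Does the Recent History Functional Linear Model Need? A Sharp Threshold for Gaussian Predictors of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recent history functional linear model, the response depends on the predictor over a sliding window of length $w$. We ask how many subjects determine the regression function when its dependence on the lag is unrestricted. We assume that its dependence on time lies in a known translation-invariant space of dimension $J$, that the intercept is free, and that each response is followed for a time $\tau$. For fully observed Gaussian predictors of finite smoothness, including Brownian and Matérn processes, there is a sharp threshold. If $(n-1)\tau>Jw$, then almost surely $n$ subjects determine the regression function, even in the presence of arbitrary real-analytic error processes. If $(n-1)\tau<Jw$, then almost surely the model fits all sufficiently smooth responses exactly, in infinitely many ways.

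The same threshold governs estimation from noisy response measurements with $n$ fixed, when the error processes lie in a known finite-dimensional space of analytic functions. Below it, no estimator is consistent over a Sobolev ball. Above it, a basis expansion estimator attains the minimax exponent. We settle the boundary case only for two Brownian subjects and a time-constant effect. This shows that the segments of length $w$ of one Brownian path, started in $[0,\tau]$, almost surely span $L^2[0,w]$ if and only if $\tau\ge w$.

## 1 Introduction

Functional data often consist of many measurements on few subjects. How much can be learned from a few curves depends on the model. In the varying coefficient model

$$Y_i(t)=\alpha(t)+\beta(t)X_i(t)+\varepsilon_i(t)$$

of Hastie and Tibshirani (1993), two error-free subjects determine $\beta(t)$ wherever their predictors differ. In the functional linear model

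$$Y_i(t)=\alpha(t)+\int_0^T\beta(s,t)X_i(s)\,ds+\varepsilon_i(t),$$

no finite number of subjects is enough, even if $\beta$ does not depend on $t$. Any function of $s$ orthogonal to $X_1,\dots,X_n$ can be added to $\beta$.

Kim (2010) studied a model between these two, the recent history functional linear model

$$Y_i(t)=\alpha(t)+\int_{t-\delta_1}^{t-\delta_2}\beta(s,t)X_i(s)\,ds+\varepsilon_i(t),\qquad t\in[\delta_1,T].\tag{1.1}$$

His estimator for functional data expands $\beta$ on $K$ basis functions of the lag and runs a regression across subjects at each time. It therefore requires $n\ge K+1$, so finer resolution in the lag calls for more subjects. However, as the window slides, each subject presents a continuum of different predictor segments. Can sliding replace subjects, so that a fixed $n$ supports unlimited resolution in the lag?

We show that it can, and we find the rate of exchange. Let $w=\delta_1-\delta_2$ and $\tau=T-\delta_1$. Suppose that, at each lag, the variation of $\beta$ in time lies in a translation-invariant space of dimension $J$, such as a polynomial or Fourier space. For Gaussian predictors of finite smoothness, error-free trajectories almost surely determine $\beta$ if

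$$(n-1)\,\tau>J\,w,\tag{1.2}$$

and almost surely fail to determine it under the reverse strict inequality. One subject pays for the intercept. The others must together be followed for longer than $J$ windows. The threshold does not depend on how many derivatives the predictor has, or on how many derivatives $\beta$ has in the lag. For short windows it reduces to the two subjects of the varying coefficient model.

Section 2 reviews related work, and Section 3 describes the model. The threshold is stated in Section 4, and its consequences for estimation in Section 5. Section 6 discusses the limits of the results. Assumptions and proofs are collected in the appendices.

## 2 Literature Review

### 2.1 Historical and functional convolution models

Malfait and Ramsay (2003) introduced the historical functional linear model. Kim (2010) and Kim, Şentürk and Li (2011) proved consistency in (1.1) for fixed $K$ as $n\to\infty$. Hall and Hooker (2016) established identifiability for truncated models with scalar response. Kneip, Liebl and Otto (2026) did so for models with both concurrent and historical effects. These identifiability results concern the population distribution.

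The closest work on finitely many curves is Hooker (2013). He considered the functional convolution model of Asencio, Hooker and Gao (2014), in which $\beta$ depends only on $t-s$. He showed that the predictors whose segments span a finite-dimensional space are the exponential polynomials. His Corollary 1 states that excluding them gives uniqueness, although he then exhibits a periodic design of infinite rank for which uniqueness fails. Our Theorem 2 shows that for short records such failure has probability one. He left convergence rates open, and speculated that they are no better than in the functional linear model. The exponent in our Theorem 3 is the one familiar from that model (Hall and Horowitz, 2007).

### 2.2 Identification of time-varying operators

Model (1.1) is a linear time-varying channel with delay spread $w$. Kailath (1962) argued that such a channel can be identified from one input when its delay spread times its Doppler spread is at most one. Reading $J/\tau$ as the Doppler spread, his count anticipates (1.2).

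Kozek and Pfander (2005) made the criterion rigorous; see Heckel and Bölcskei (2013) and Pfander and Walnut (2016) for extensions. In these theorems the input is a designed impulse train on the whole line, and the converse statements concern the absence of a stable inverse. In finite dimensions, generic inputs are known to work (Lawrence, Pfander and Walnut, 2005; Malikiosis, 2015).

Here the inputs are random continuous curves, the record is bounded, and the unknown is infinite-dimensional. Finite-dimensional rank counts do not decide this problem, since neither injectivity nor the existence of a null vector need survive a limit. Indeed, Section 6 gives Gaussian predictors for which the count is wrong in each direction. To our knowledge, the threshold is new even for Brownian predictors and a time-constant effect.

## 3 Data and Model

Let $n\ge2$ and $0\le\delta_2<\delta_1<T$. Put $W=[\delta_2,\delta_1]$ and $I=[\delta_1,T]$, so that $|W|=w$ and $|I|=\tau$. We consider (1.1) with

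$$\beta(s,t)=\sum_{j=1}^J g_j(t)\,b_j(t-s),\qquad b_j\in L^2(W).\tag{3.1}$$

This is the product form of Kim (2010) with the roles exchanged: the time functions $g=(g_1,\dots,g_J)^{\mathrm T}$ are known and the lag functions are free. Some restriction in time is necessary. Otherwise we could add to $\beta$ a product $f_1(s)f_2(t)$, supported on a small rectangle, with $f_1$ orthogonal to every $X_i$.

We assume that the span of the $g_j$ is invariant under translation, so that the model does not depend on the origin of time. Then $g(t+u)=A(u)g(t)$ with $A(u)=e^{uA_0}$ for a constant matrix $A_0$. Setting $c(u)=A(u)^{\mathrm T}b(u)$ gives $\beta(s,t)=g(s)^{\mathrm T}c(t-s)$, and the model becomes

$$Y_i=\alpha+\Phi_ic+\varepsilon_i,\qquad \Phi_ic(t)=\int_W X_i(t-u)\,g(t-u)^{\mathrm T}c(u)\,du,\quad t\in I.\tag{3.2}$$

The $L^2$ norm $\|\beta\|$ over the sliding window support is equivalent to the $L^2$ norm of $c$.

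We write $\|f\|_\sigma$ for the $H^\sigma(\mathbb R)$ norm of $f$ extended by zero. The spaces $H^\sigma(W)$ and $H^\sigma(I)$ carry no boundary conditions. The predictors are i.i.d. Gaussian processes of finite smoothness $a>1/2$, meaning that

$$\operatorname{var}\int\phi X\asymp\|\phi\|_{-a}^2$$

in the sense of (A2) in Appendix A. Brownian motion has $a=1$. A stationary process with spectral density of order $(1+|\omega|)^{-2a}$ has smoothness $a$. The mean and covariance functions need not be known.

## 4 Identifiability from Finitely Many Subjects

### 4.1 Above the threshold

**Theorem 1.** *Under (A1) and (A2), if $(n-1)\tau>Jw$, the following hold with probability one, simultaneously for all $c\in L^2(W)^J$.*

*(a) If $\Phi_ic-\Phi_nc$ is real-analytic on $(\delta_1,T)$ for every $i<n$, then $c=0$.*

*(b) For every $\eta>0$ there is a finite random constant $C$, not depending on $c$, such that*

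$$\|c\|_{-a-\eta}\le C\sum_{i<n}\|\Phi_ic-\Phi_nc\|_{L^2(I)}.$$

By (a), the $n$ pairs of trajectories determine $\beta$ whenever the error processes are real-analytic. The errors may have any size and may depend on the predictors. Since $c$ may vanish on part of $W$, it is enough that $W$ contain the true window.

Part (b) measures stability. Integration against the predictor smooths by $a$ derivatives, and inversion from finitely many curves loses only an arbitrarily small amount more.

### 4.2 Below the threshold

**Theorem 2.** *Under (A1) and (A2), if $(n-1)\tau<Jw$, the following hold with probability one for every integer $r\ge0$.*

*(a) For all $y_1,\dots,y_n\in H^\sigma(I)$ with $\sigma>r+a$, there are $\alpha$ and $c\in H^r(W)^J$, with $c$ vanishing near the ends of $W$, such that $y_i=\alpha+\Phi_ic$ on $I$ for every $i$.*

*(b) The functions $c\in H^r(W)^J$ that vanish near the ends of $W$ and satisfy $\Phi_1c=\dots=\Phi_nc$ form an infinite-dimensional space.*

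Thus the model is saturated below the threshold. It fits smooth responses perfectly even when they are unrelated to the predictors.

The case $n=2$, $J=1$, $g=1$ is a statement about a single path. For Brownian motion we can also treat the boundary.

**Corollary 1.** *Let $B$ be a standard Brownian motion and let $\tau,w>0$. If $\tau\ge w$, the functions $u\mapsto B(t+u)$, $0\le t\le\tau$, almost surely span a dense subspace of $L^2[0,w]$. If $\tau<w$, their orthogonal complement is almost surely infinite-dimensional.*

Both theorems come from one estimate. In a band of $2N+1$ frequencies, the operator reduces to a block Toeplitz matrix, up to an error that is exponentially small in $N$. Condition (1.2) says that this matrix has more rows than columns. We show that inverting it costs less than any exponential in $N$, uniformly over many bands. Applied to the operator, this gives Theorem 1. Applied to its adjoint, it gives Theorem 2.

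## 5 Estimation and Asymptotic Properties

Suppose now that the predictors are fully observed and that each response is measured with noise at $m$ random times,

$$Y_{il}=Y_i(T_{il})+e_{il},\qquad l=1,\dots,m.$$

The error processes lie in a known finite-dimensional space $\mathcal E$ of analytic functions, such as subject-specific polynomial trends. The function $c$ lies in a ball of $H^r(W)^J$ and may jump at the ends of the window.

Write $\Phi c=(\Phi_1c,\dots,\Phi_nc)$. Let $\bar\Phi c$ be its projection in $L^2(I)^n$ orthogonal to all vectors $(\alpha+\varepsilon_1,\dots,\alpha+\varepsilon_n)$ with $\alpha\in L^2(I)$ and $\varepsilon_i\in\mathcal E$. This amounts to centering across subjects and regressing out $\mathcal E$.

Fix an integer $r_0\ge\max(r,a)$. Let $\mathcal S_K$ consist of the $\mathbb R^J$-valued functions that are polynomials of degree less than $r_0$ on each of $K$ equal cells of $W$. We define

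$$\hat c=\arg\min_{c\in\mathcal S_K}\Big\{\|\bar\Phi c\|^2-\frac{2\tau}{m}\sum_{i=1}^n\sum_{l=1}^mY_{il}\,(\bar\Phi c)_i(T_{il})\Big\},\qquad \hat\beta(s,t)=g(s)^{\mathrm T}\hat c(t-s).$$

**Theorem 3.** *Assume (A1), (A2), (B1) and (B2). Below, infima are over all estimators and suprema are over the models allowed by (B1).*

*(a) If $n$ is fixed, $(n-1)\tau>Jw$ and $K\asymp m^{1/(2r+2a+1)}$, then for every $\eta>0$, uniformly over (B1),*

$$\|\hat\beta-\beta\|=O_p\big(m^{-r/(2r+2a+1)+\eta}\big)\qquad\text{as }m\to\infty.$$

*(b) There is $\rho>0$ such that, for all $n$ and $m$,*

$$\inf_{\tilde\beta}\sup P\big\{\|\tilde\beta-\beta\|\ge\rho\,(nm)^{-r/(2r+2a+1)}\big\}\ge\rho.$$

*(c) If $n$ is fixed and $(n-1)\tau<Jw$, there is $\rho>0$ such that $\inf_{\tilde\beta}\sup P\{\|\tilde\beta-\beta\|\ge\rho\}\ge1/4$, even if $\varepsilon_i=0$ and the responses are observed completely without noise. Moreover, no sequence of estimators is consistent at every model in (B1) as $m\to\infty$.*

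The transition is therefore abrupt. Just below the threshold, consistency is impossible. Just above it, the exponent is the best available, and spreading the same number of response measurements over more subjects cannot improve it. Part (c) needs an argument beyond Theorem 2, because the null functions there depend on the realized predictors while the true $\beta$ does not.

## 6 Discussion and Future Work

The Curlew creek data of Kim (2010) give a sense of scale. They have $n=33$ records of $9$ hours and a selected window from $1.25$ to $5$ hours, so (1.2) holds for $J\le34$. This illustrates only the count, since rainfall is neither Gaussian nor continuously recorded.

Finite smoothness of the predictor matters on both sides. Take $J=1$ and $g=1$. If the centered predictor is a random combination of one sine and one cosine of the same frequency, any $c$ orthogonal to both is invisible for every $n$.

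If instead the predictor is stationary with covariance $e^{-(s-t)^2}$, two subjects suffice for every $\tau>0$. Its paths are analytic, so if $c*(X_1-X_2)$ vanishes on an interval, it vanishes on the line. By the ergodic theorem, the empirical covariance operator of the segments converges almost surely to an injective operator, and hence $c=0$.

Several cases remain open. We have not settled the boundary $(n-1)\tau=Jw$ beyond Corollary 1. B-spline bases in time are not translation-invariant and are not covered. We have not treated noisy predictors, and we do not know whether the factor $m^\eta$ in Theorem 3(a) can be removed.

## Appendix A: Assumptions

Assumptions (A) are used in all three theorems, and assumptions (B) only in Theorem 3.

**(A1)** The functions $g_1,\dots,g_J$ are real, smooth and linearly independent on $\mathbb R$, and their span is invariant under translation. In particular, they are exponential polynomials.

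**(A2)** The $X_i$ are i.i.d. Gaussian processes with continuous paths on $[0,T]$. For some $a>1/2$ and $C<\infty$, we have $\operatorname{var}\int\phi X_i\le C\|\phi\|_{-a}^2$ for all $\phi\in L^2[0,T]$. For each compact $S\subset(0,T)$ there is $C_S<\infty$ such that $\|\phi\|_{-a}^2\le C_S\operatorname{var}\int\phi X_i$ when $\phi$ is supported in $S$.

**(B1)** For a given integer $r\ge1$ and radius $R>0$, we have $\|c\|_{H^r(W)}\le R$. The $\varepsilon_i$ take values in a known finite-dimensional space $\mathcal E$ of functions analytic near $I$, and $E\sup_I|\alpha+\varepsilon_i|^2\le R^2$.

**(B2)** The $T_{il}$ are uniform on $I$, and the $e_{il}$ are $N(0,\sigma_e^2)$ with $\sigma_e>0$. All are independent of each other and of the trajectories.

## Appendix B: Proofs

### B.1 Notation and the main estimate

Rescale time so that $T=1$. Write $\hat f(k)=\int e^{-\mathrm iku}f(u)\,du$ and $\langle k\rangle=1+|k|$. For distributions supported in $[-2,2]$, the quantity $\|f\|_\sigma^2$ is equivalent to $\sum_{k\in\mathbb Z}\langle k\rangle^{2\sigma}|\hat f(k)|^2$. Constants $C$ may change from line to line. In pathwise bounds they may be random, but they never depend on $c$, $N$ or $\omega$.

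Let $d=n-1$, and let $\tilde X_1,\dots,\tilde X_d$ be orthonormal contrasts of $X_1,\dots,X_n$. They are independent, centered, and satisfy (A2). Let $Z_0$ be the $d\times J$ matrix function $(\tilde X_ig_j)$, extended by zero outside $[0,1]$. On $I$, the convolution $Z_0*c$ is the vector of contrasts of $\Phi_1c,\dots,\Phi_nc$.

**Proposition 1.** *Let $Z$ be $Z_0$ or $Z_0^{\mathrm T}$, and denote its size by $d_1\times d_2$. Let $U,V\subset[-1,1]$ be compact intervals with $V-U\subset[0,1]$ and $d_1|V|>d_2|U|$. There is a real $\chi\in C_c^\infty(\operatorname{int}V)$ such that the following hold almost surely.*

*(i) For every $\sigma\le0$ and $\eta>0$ there is $C$ such that $\|c\|_{\sigma-a-\eta}\le C\|\chi(Z*c)\|_\sigma$ for all $c\in L^2(U)^{d_2}$.*

*(ii) If $c$ is a vector of distributions supported in $U$ and $Z*c$ is real-analytic on $\operatorname{int}V$, then $c=0$.*

We first fix some intervals. Consider the finitely many $J\times J$ matrices

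$$\big[g(\ell x-i_\ell y)\big]_{\ell=0}^{J-1},\qquad i_0,\dots,i_{J-1}\in\{0,\dots,d-1\}.\tag{B.1}$$

Their determinants are analytic in $(x,y)$. At $y=0$, as $x\to0$, each equals $x^{J(J-1)/2}\{\det[g^{(\ell)}(0)]_{\ell<J}+o(1)\}$. This Wronskian is nonzero. Indeed, a vector orthogonal to $g^{(\ell)}(0)=A_0^\ell g(0)$ for all $\ell<J$ is orthogonal to every $g(t)$, by the Cayley–Hamilton theorem. Hence the matrices (B.1) are all invertible for almost every $(x,y)$.

Choose compact intervals $U'\subset[-2,2]$ and $V'$ with

$$U\subset\operatorname{int}U',\qquad V'\subset\operatorname{int}V,\qquad d_1|V'|>d_2|U'|,$$

such that (B.1) is invertible at both $(|U'|,|V'|)$ and $(|V'|,|U'|)$. Choose $\kappa\in(0,1/2)$ with $U+[-2\kappa,2\kappa]\subset U'$ and $V'+[-3\kappa,3\kappa]\subset\operatorname{int}V$. Take $\chi=1$ on $V'+[-3\kappa,3\kappa]$, and put

$$V''=V'+[-\kappa,\kappa],\qquad S=V'-U+[-2\kappa,2\kappa]\subset(0,1).$$

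For an integer $N$, let $M=2N+1$, $h=2\pi/M$ and $L=\#(U'\cap h\mathbb Z)$. Given trigonometric polynomials $x=(x_1,\dots,x_d)$ of degree at most $N$, let $z$ be the matrix function $(x_ig_j)$, transposed if $Z=Z_0^{\mathrm T}$. Define the block Toeplitz matrix

$$\mathcal T(x)=\big[z(t-u)\big]_{t\in V'\cap h\mathbb Z,\ u\in U'\cap h\mathbb Z}.$$

It has $d_2L$ columns and, for large $N$, more rows than columns.

### B.2 The discrete problem

The first lemma uses Kailath's impulse trains, with the subjects laid end to end.

**Lemma 1.** *For large $N$ there is an $x^0$, with Fourier coefficients of modulus at most one, such that $\mathcal T(x^0)$ has a minor of order $d_2L$ and modulus at least $e^{-CN}$.*

*Proof.* Since $|U'|+|V'|<2\pi$, the distinct values of $t-u$ are distinct modulo $2\pi$. By the discrete Fourier transform, any values in $\{0,1\}$ at these points are attained with coefficients of modulus at most one.

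If $Z=Z_0^{\mathrm T}$, transpose $\mathcal T(x)$ and reflect both grids. In either case the matrix then has entries

$$(x_ig_j)\{s_0+(k-l)h\},$$

with rows $(i,k)$, $0\le k<L_1$, and columns $(j,l)$, $0\le l<L_2$. Here $s_0$ is bounded, and $(L_2h,L_1h)$ tends to one of the two points at which (B.1) was made invertible. We need a minor of order $\min(dL_1,JL_2)=d_2L$.

Number the subjects $i=0,\dots,d-1$. Set $x_i^0(s_0+\nu h)=1$ if $L_2$ divides $\nu+iL_1$, and $0$ otherwise. Give row $(i,k)$ the number $iL_1+k$, and keep the rows numbered below $\min(dL_1,JL_2)$.

The row numbered $l+\ell L_2$ vanishes outside the $J$ columns with lag index $l$. On those columns it equals

$$\{A(s_0)\,g(\ell L_2h-iL_1h)\}^{\mathrm T}.$$

The retained matrix is therefore block diagonal, with one block for each $l$. Apart from the factor $A(s_0)^{\mathrm T}$, each block consists of the first few rows of a transposed matrix (B.1) at $(L_2h,L_1h)$. Its singular values are thus bounded below, and by the Cauchy–Binet formula so is one of its maximal minors. Multiplying these at most $L_2$ minors proves the lemma. ∎

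**Lemma 2.** *After enlarging the probability space, we can write, in $L^2(S)$,*

$$\tilde X_i(s)=\sum_{k\in\mathbb Z}\gamma_{ik}e^{\mathrm iks},\qquad\gamma_{ik}=\lambda\langle k\rangle^{-a}(\xi_{ik}+\zeta_{ik}),$$

*with a constant $\lambda>0$. Here $\xi_{i,\pm k}=\xi'_{ik}\pm\mathrm i\xi''_{ik}$ for $k\ge1$, and the variables $\xi_{i0},\xi'_{ik},\xi''_{ik}$ are independent standard normals, independent of $\zeta$. Almost surely, $|\xi_{ik}|+|\zeta_{ik}|\le C\sqrt{\log(2+|k|)}$.*

*Proof.* Take a compact interval $S'\subset(0,1)$ containing $S$ in its interior. The process $X^0=\lambda\sum\langle k\rangle^{-a}\xi_ke^{\mathrm iks}$ satisfies $\operatorname{var}\int\phi X^0\le C\lambda^2\|\phi\|_{-a}^2$. For small $\lambda$, (A2) shows that its covariance operator on $L^2(S')$ is dominated by that of $\tilde X_i$. Hence $\tilde X_i$ has the law of $X^0+X^1$ on $S'$, where $X^1$ is an independent centered Gaussian element.

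Multiply $X^1$ by a smooth cutoff $\theta$ that equals one on $S$ and is supported in $S'$. The $k$th Fourier coefficient of $\theta X^1$ has variance at most $C\|\theta e^{-\mathrm ik\cdot}\|_{-a}^2\le C\langle k\rangle^{-2a}$. These coefficients define $\zeta$. The last assertion follows from Gaussian tail bounds and the Borel–Cantelli lemma. ∎

Call $(\omega,N)$ *admissible* if $\omega\in\mathbb Z$ and $|\omega|\le\exp(N^{4/3})$. For admissible pairs, Lemma 2 gives

$$\langle\omega\rangle^a|\gamma_{i,\omega+k}|\le CN\langle k\rangle^{a+1},\qquad k\in\mathbb Z.\tag{B.2}$$

From now on, $z$ is formed from the part of the predictors near frequency $\omega$,

$$x_i(s)=\langle\omega\rangle^a\sum_{|k|\le N}\gamma_{i,\omega+k}\,e^{\mathrm iks}.$$

We write $(z\star v)(t)=\sum_{u\in h\mathbb Z}z(t-u)v(u)$.

**Lemma 3.** *Almost surely, for all admissible $(\omega,N)$ with $N$ large and all $v:h\mathbb Z\to\mathbb C^{d_2}$ supported in $U+[-\kappa,\kappa]$,*

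$$\max|v|\le e^{N^{4/5}}\max_{t\in V''\cap h\mathbb Z}|(z\star v)(t)|.$$

*Proof. Step 1: negative moments.* This is an elementary small-ball bound in the spirit of Carbery and Wright (2001). Let $f$ be a complex polynomial of degree at most $2J$, let $\xi$ be standard normal, and let $b\in\mathbb C$. We claim that

$$E|f(\xi)|^{-1/(4J)}\le C(1+|b|)^{1/2}\,|f(b)|^{-1/(4J)}.\tag{B.3}$$

For each root $\mu$ of $f$,

$$\frac{|b-\mu|}{|\xi-\mu|}\le1+\frac{|b|+|\xi|}{|\xi-\operatorname{Re}\mu|}.$$

The square root of the right side has expectation at most $C(1+|b|)^{1/2}$, uniformly in $\mu$. Hölder's inequality over the roots gives (B.3).

*Step 2: a large minor.* Condition on $\zeta$. Let $D$ be the minor selected in Lemma 1, evaluated at $x$. It is a polynomial in at most $2dM$ independent real normal variables.

A single exponential in one $x_i$ contributes a matrix of rank at most $J$ to $\mathcal T(x)$, because

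$$e^{\mathrm ik(t-u)}g(t-u)=\{e^{-\mathrm iku}A(-u)\}\{e^{\mathrm ikt}g(t)\}=\{e^{\mathrm ikt}A(t)\}\{e^{-\mathrm iku}g(-u)\}.$$

Each real variable multiplies at most two exponentials. Hence $D$ has degree at most $2J$ in each variable.

The map $(\xi',\xi'')\mapsto(\xi'+\mathrm i\xi'',\xi'-\mathrm i\xi'')$ is invertible on $\mathbb C^2$. We can therefore make $x=x^0$ by giving the variables complex values of modulus at most $CN^{a+1}$. Applying (B.3) to one variable at a time, and then Lemma 1, we obtain

$$E\big(|D|^{-1/(4J)}\mid\zeta\big)\le e^{CN\log N}.$$

By Markov's inequality,

$$P\big(|D|\le e^{-N^{3/2}}\mid\zeta\big)\le\exp\{-N^{3/2}/(4J)+CN\log N\}.$$

This is summable over admissible pairs. Almost surely, therefore, $|D|>e^{-N^{3/2}}$ for all admissible pairs with $N$ large.

*Step 3: one small vector produces many.* Shifts of a null vector of a Toeplitz matrix are null vectors of a slightly different one (Heinig and Rost, 1984). We need a quantitative form of this fact.

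Identify sequences with polynomials, and use the $\ell^2$ norm of the coefficients. Suppose that $y(\varsigma)=(\varsigma-\mu)v(\varsigma)$ has degree less than $L$. Then

$$v_l=\sum_{\nu\ge0}\mu^\nu y_{l+1+\nu}\quad(|\mu|\le1),\qquad v_l=-\sum_{\nu\ge0}\mu^{-\nu-1}y_{l-\nu}\quad(|\mu|>1).$$

Both sums involve at most $L$ shifts, so $\|v\|\le L\|y\|/\max(1,|\mu|)$. Now let $f$ be a scalar polynomial of degree at most $Q$ with $\deg(fv)<L$. The $\ell^1$ norm of its coefficients is at most $2^Q\prod\max(1,|\mu|)$ times the modulus of its leading coefficient, the product being over its roots. Dividing out one root at a time gives

$$\|fv\|\ge(2L)^{-Q}\|f\|_{\ell^1}\|v\|.\tag{B.4}$$

Take $Q=\lfloor N^{3/4}\rfloor$, so that $Qh\le\kappa$ for large $N$. For $v\ne0$ as in the lemma, put $\vartheta=\|z\star v\|_{\ell^2(V''\cap h\mathbb Z)}/\|v\|$. The sequences $fv$ are supported in $U'$ and form a space of dimension $Q+1$. On this space, by (B.4),

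$$\|\mathcal T(x)(fv)\|\le\|f\|_{\ell^1}\vartheta\|v\|\le(2L)^Q\vartheta\|fv\|.$$

The square submatrix defining $D$ thus has $Q+1$ singular values at most $(2L)^Q\vartheta$. By (B.2), the others are at most $N^C$. Hence

$$e^{-N^{3/2}}\le N^{CN}\{(2L)^Q\vartheta\}^{Q+1}.$$

It follows that $\vartheta\ge\exp(-CN^{3/4}\log N)$, which proves the lemma. ∎

### B.3 Return to continuous time

Let $q=\lfloor\kappa N/(2e)\rfloor$. Let $\psi$ be the $q$-fold convolution of the uniform density on $[-\kappa/q,\kappa/q]$. Such cutoffs are standard in the study of analytic singularities (Hörmander, 1983, Section 8.4). The function $\psi$ is supported in $[-\kappa,\kappa]$, and $\hat\psi(\varsigma)=\{\sin(\kappa\varsigma/q)/(\kappa\varsigma/q)\}^q$. In particular,

$$\hat\psi(0)=1,\qquad|\hat\psi(\varsigma)|\le e^{\kappa|\operatorname{Im}\varsigma|}\Big(\frac{N}{2e|\varsigma|}\Big)^q,\quad\varsigma\in\mathbb C\setminus\{0\}.\tag{B.5}$$

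For a fixed integer $p\ge0$, write

$$f_\omega(u)=e^{-\mathrm i\omega u}f(u),\qquad f^*(\omega)=\sup_{k\in\mathbb Z}\langle k\rangle^{-p}|\hat f(\omega+k)|.$$

**Lemma 4.** *Almost surely, for every $p$ there is $N_0$ with the following property. Let $(\omega,N)$ be admissible with $N\ge N_0$, let $c$ be a vector of distributions supported in $U$ with $c^*(\omega)<\infty$, and put $y=\chi(Z*c)$. Then*

$$|\hat c(\omega)|\le e^{2N^{4/5}}\langle\omega\rangle^a\sup_{V''}|y_\omega*\psi|+e^{-\kappa N/6}\,c^*(\omega).\tag{B.6}$$

*Proof.* Take $N$ so large that $q\ge p+a+3$. Then $v=c_\omega*\psi$ is continuous and supported in $U+[-\kappa,\kappa]$, and $y_\omega*\psi=Z_\omega*v$ on $V''$.

Fix $t\in V''$, and let $F(u)=g_j(t-u)v_l(u)$, where $v_l$ is any component of $v$. By translation invariance,

$$F=\sum_{j'}\{A_{jj'}(-\,\cdot)\,c_{l,\omega}\}*\{g_{j'}(t-\cdot)\,\psi\}.$$

Near $U$, the function $A_{jj'}(-\,\cdot)$ agrees with a smooth $2\pi$-periodic function. The first factor therefore has Fourier transform at most $C\langle k\rangle^pc^*(\omega)$ at an integer $k$.

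Since $g_{j'}$ is an exponential polynomial, the transform of the second factor is a combination, with bounded coefficients, of finitely many derivatives of $\hat\psi$ at points within a fixed distance of $k$. Cauchy's estimates and (B.5) bound it by $Ce^{-q}(N/|k|)^q$ when $|k|>N$ and $N$ is large. Thus

$$\sum_{|k|>N}\langle k\rangle^{a+1}|\hat F(k)|\le N^Ce^{-q}c^*(\omega).\tag{B.7}$$

The same bound holds with $v$ in place of $F$.

On the support of $F$ we have $t-u\in S$. Lemma 2 and Poisson summation give

$$\int e^{-\mathrm i\omega(t-u)}\tilde X_i(t-u)F(u)\,du=\sum_{k\in\mathbb Z}\gamma_{i,\omega+k}e^{\mathrm ikt}\hat F(k),$$

$$h\sum_{u\in h\mathbb Z}x_i(t-u)F(u)=\langle\omega\rangle^a\sum_{|k|\le N}\gamma_{i,\omega+k}e^{\mathrm ikt}\sum_{\nu\in\mathbb Z}\hat F(k+\nu M).$$

After multiplying the first line by $\langle\omega\rangle^a$, the two differ only through values of $\hat F$ at integers of modulus greater than $N$. By (B.2) and (B.7),

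$$h|(z\star v)(t)|\le\langle\omega\rangle^a|(y_\omega*\psi)(t)|+N^Ce^{-q}c^*(\omega).$$

Poisson summation also gives

$$|\hat c(\omega)|=|\hat v(0)|\le2\pi\max_{h\mathbb Z}|v|+N^Ce^{-q}c^*(\omega).$$

Combining these two bounds with Lemma 3 proves (B.6), since $2e<6$. ∎

*Proof of Proposition 1.* For (i), fix $p>|\sigma-a-\eta|+1$. For large $N$ we have $|\hat\psi(k)|\le\min\{1,(N/|k|)^{p+2}\}$, so $\sup|y_\omega*\psi|\le CN^{p+1}y^*(\omega)$.

Apply (B.6) with $N=\max\{N_1,\lceil(\log\langle\omega\rangle)^{3/4}\rceil\}$, where $N_1$ is large. For all $\omega\in\mathbb Z$, this gives

$$|\hat c(\omega)|\le C(N_1)\langle\omega\rangle^{a+\eta}y^*(\omega)+e^{-\kappa N_1/6}c^*(\omega).$$

For $|\sigma'|<p-1$,

$$\langle\omega\rangle^{\sigma'}f^*(\omega)\le\sum_k\langle k\rangle^{|\sigma'|-p}\langle\omega+k\rangle^{\sigma'}|\hat f(\omega+k)|.$$

By Young's inequality, the left side has $\ell^2$ norm at most $C\|f\|_{\sigma'}$. Consequently

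$$\|c\|_{\sigma-a-\eta}\le C(N_1)\|y\|_\sigma+Ce^{-\kappa N_1/6}\|c\|_{\sigma-a-\eta},$$

where the last constant does not depend on $N_1$. The norm of $c$ is finite, so the last term is absorbed for large $N_1$.

For (ii), choose $p$ with $\hat c(k)=O(\langle k\rangle^p)$, so that $c^*(\omega)=O(\langle\omega\rangle^p)$. In this paragraph constants may depend on $c$. Analyticity gives $|y^{(l)}|\le C^{l+1}l!$ on $V''+[-\kappa,\kappa]$. For $l\le q$, the measure $\psi^{(l)}$ has total variation at most $(q/\kappa)^l$. Integrating by parts $q$ times,

$$\sup_{V''}|y_\omega*\psi|\le|\omega|^{-q}\sum_{l=0}^q\binom ql C^{l+1}l!\,(q/\kappa)^{q-l}\le C(C_1N/|\omega|)^q.$$

For large $|\omega|$, take $N=\lfloor|\omega|/(eC_1)\rfloor$. Then (B.6) shows that $\hat c(\omega)$ decays exponentially. The $2\pi$-periodization of $c$ is therefore analytic. It vanishes on an interval, so $c=0$. ∎

### B.4 Proofs for Section 4

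*Proof of Theorem 1.* Apply Proposition 1 with $Z=Z_0$, $U=W$, $V=I$ and $\sigma=0$. The contrasts $Z_0*c$ and the differences $\Phi_ic-\Phi_nc$ are related by a fixed invertible matrix. ∎

*Proof of Theorem 2.* We use the usual duality between solvability and an estimate for the adjoint. Let $\Psi c$ be the restriction of $Z_0*c$ to $I$. With $\check f(t)=f(-t)$, its adjoint is

$$\Psi^*f(u)=\int_IZ_0(t-u)^{\mathrm T}f(t)\,dt=(Z_0^{\mathrm T}*\check f)(-u).$$

Since $Jw>d\tau$, Proposition 1 applies with $Z=Z_0^{\mathrm T}$, $U=-I$ and $V=-W$. For $\sigma>r+a$ it gives

$$\|f\|_{-\sigma}\le C\|\check\chi\,\Psi^*f\|_{-r},\qquad f\in L^2(I)^d.$$

Let $y\in H^\sigma(I)^d$ be the contrasts of $y_1,\dots,y_n$. The functional $\check\chi\Psi^*f\mapsto\int_Iy^{\mathrm T}f$ is well defined and bounded in the $H^{-r}(\mathbb R)$ norm. By the Hahn–Banach theorem, it is represented by some $c'\in H^r(\mathbb R)^J$. Then $c=\check\chi c'$ satisfies $\Psi c=y$, and $\alpha=y_n-\Phi_nc$ proves (a).

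For (b), take a closed proper subinterval $W_0\subset W$ with $J|W_0|>d\tau$. The preceding argument applies with $V=-W_0$. For any smooth $c_1$ supported in $\operatorname{int}W\setminus W_0$, the function $\Psi c_1$ is smooth. Hence $\Psi c_1=\Psi c_0$ for some $c_0\in H^r(\mathbb R)^J$ supported in $W_0$. The null functions $c_1-c_0$ agree with $c_1$ outside $W_0$, so they span an infinite-dimensional space. ∎

*Proof of Corollary 1.* For $\tau\ne w$, use Theorems 1 and 2 with $n=2$, $g=1$, $W=[0,w]$ and $T=w+\tau$.

Let $\tau=w$. For continuous $f$, define the self-adjoint operator $H_fc(t)=\int_0^wf(t+u)c(u)\,du$ on $L^2[0,w]$. We must show that $H_B$ is almost surely injective. Take $f(s)=s/(1+s)$, for which

$$\langle H_fc,c\rangle=\Big(\int c\Big)^2-\int_0^\infty e^{-x}\Big\{\int_0^we^{-xu}c(u)\,du\Big\}^2dx.$$

This form is strictly negative on nonzero functions of integral zero. Also, $H_f$ is injective. If $H_fc=0$, then analytic continuation and $t\to\infty$ give $\int c=0$, and hence $c=0$.

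Fix a path $B$. Suppose that $H_B+\lambda H_f$ has a unit null vector $c_\lambda$ for uncountably many real $\lambda$. Self-adjointness gives $\langle H_fc_\lambda,c_\mu\rangle=0$ for $\lambda\ne\mu$. By separability, all but countably many $c_\lambda$ are limits of vectors $c_\mu$ with $\mu\ne\lambda$, and these satisfy $\langle H_fc_\lambda,c_\lambda\rangle=0$.

Take two such vectors with different indices. They are not proportional, since $H_f$ is injective. The form vanishes on their span, which contains a nonzero function of integral zero. This is a contradiction.

Thus, for every path, $H_{B+\lambda f}$ is injective for all but countably many $\lambda$. By Fubini's theorem, it is almost surely injective for some fixed $\lambda$. By the Cameron–Martin theorem, the laws of $B+\lambda f$ and $B$ on $[0,2w]$ are equivalent. ∎

### B.5 Proof of Theorem 3

*Part (a).* We first show that, almost surely,

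$$\|c\|_{-a-\eta}\le C\|\bar\Phi c\|\qquad\text{for all }c\in L^2(W)^J.\tag{B.8}$$

Note that $\|\bar\Phi c\|$ is the distance from $\Psi c$ to $\mathcal E^d$. Suppose that $\Psi c_\nu\to e\in\mathcal E^d$ in $L^2$. By Proposition 1(i), $c_\nu$ converges in $H^{-a-\eta}$ to a distribution $c$ supported in $W$, with $Z_0*c=e$ on $\operatorname{int}I$. By Proposition 1(ii), $c=0$, so $e=0$.

The closure of the range of $\Psi$ therefore meets $\mathcal E^d$ only at zero. Since $\mathcal E^d$ is finite-dimensional, the angle between the two spaces is positive. Together with Proposition 1(i), this proves (B.8). In particular, the estimator is well defined.

Let $c_K$ be the $L^2$ projection of the true $c$ on $\mathcal S_K$. Piecewise polynomial approximation gives $\|c-c_K\|_0\le CK^{-r}$. Since $c-c_K$ is orthogonal to $\mathcal S_K$, duality gives $\|c-c_K\|_{-r_0}\le CK^{-r-r_0}$. By interpolation and (A2),

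$$E\|\bar\Phi(c-c_K)\|^2\le C\|c-c_K\|_{-a}^2\le CK^{-2r-2a}.$$

Let $(f_\nu)$ be an orthonormal basis of $\bar\Phi\mathcal S_K$, which has dimension $Jr_0K$. The coefficient of $\bar\Phi\hat c$ on $f_\nu$ is $(\tau/m)\sum_{i,l}Y_{il}f_{\nu i}(T_{il})$. Given the trajectories, it has mean $\langle\bar\Phi c,f_\nu\rangle$ and variance at most $\tau(\max_i\sup_I|Y_i|^2+\sigma_e^2)/m$. Hence, uniformly over (B1),

$$\|\bar\Phi(\hat c-c_K)\|=O_p\big(K^{-r-a}+\sqrt{K/m}\big).$$

Let $\theta_K$ consist of a rescaled nonnegative smooth bump inside each cell. For $f\in\mathcal S_K$ and $\sigma\ge0$, scaling and equivalence of norms on polynomials give

$$\|f\|_0^2\le C\int|f|^2\theta_K\le C\|f\|_{-\sigma}\|f\theta_K\|_\sigma\le CK^\sigma\|f\|_{-\sigma}\|f\|_0.$$

Use this with $f=\hat c-c_K$ and $\sigma=a+\eta$, and apply (B.8). We obtain

$$\|\hat c-c\|_0=O_p\big\{K^{-r}+K^{a+\eta}\big(K^{-r-a}+\sqrt{K/m}\big)\big\}=O_p(K^{-r+\eta}).$$

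*Part (b).* Let $\phi$ be the $r_0$th derivative of a nonzero function in $C_c^\infty(0,1)$. For $\theta\in\{0,1\}^K$, let $c_\theta$ have first component

$$\rho_0K^{-r}\sum_{k=0}^{K-1}\theta_k\,\phi\{K(u-\delta_2)/w-k\},$$

and other components zero. Take $\varepsilon_i=0$ and $\alpha=-E\Phi_1c_\theta$. For small $\rho_0$, these models satisfy (B1), and $\|c_\theta\|_{-a}\le C\rho_0K^{-r-a}$.

Given the predictors and the measurement times, the responses are independent normals. By (A2), the Kullback–Leibler divergence from the model $\theta=0$ is at most $C\rho_0^2nmK^{-2r-2a}$. With $K=8\lceil(nm)^{1/(2r+2a+1)}\rceil$, this is at most $C\rho_0^2K$.

The Varshamov–Gilbert bound supplies at least $2^{K/8}$ vectors $\theta$ at Hamming distance at least $K/8$ from zero and from each other. The corresponding regression functions are at least $\rho_0K^{-r}/C$ apart. For small $\rho_0$, the divergences are below one sixteenth of the logarithm of their number. Theorem 2.5 of Tsybakov (2009) then bounds the minimax probability of an error of half this separation from below by an absolute constant.

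*Part (c).* Take $\varepsilon_i=0$. Independently of the predictors, give $(c,\alpha)$ the centered Gaussian prior on $H^r(W)^J\times H^r(I)$ whose Cameron–Martin space is $H^{r+1}(W)^J\times H^{r+1}(I)$. This prior exists because the embedding is Hilbert–Schmidt.

Condition on the predictors. By Theorem 2(b), there is a nonzero $v\in H^{r+1}(\mathbb R)^J$, supported in $W$, with $\Phi_1v=\dots=\Phi_nv$. The pair $(v,-\Phi_1v)$ lies in the Cameron–Martin space and produces zero responses.

Write $(c,\alpha)$ as a nondegenerate normal multiple of this pair plus an independent remainder. The responses depend only on the remainder. Hence the posterior law of $c$, given all the trajectories, has no atoms. This remains true after conditioning the prior on a small ball contained in (B1), which has positive mass.

Under the conditioned prior, let $\beta'$ be a conditionally independent copy of $\beta$ given the trajectories. Then $\beta'\ne\beta$ almost surely, so $P(\|\beta-\beta'\|\ge2\rho)\ge1/2$ for some $\rho>0$. By the triangle inequality, every estimator, randomized or not, has prior-averaged probability at least $1/4$ of an error of at least $\rho$.

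Noisy measurements can be simulated from the trajectories, so the same bound holds for every $m$. Consistency at every parameter value would contradict it, by dominated convergence. ∎
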